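# DOMAIN SPLITTING WITHOUT SMOOTHNESS: VARIANCE ESTIMATION FOR DIFFERENCES OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The bias and variance theory of Domain Splitting assumes a twice continuously differentiable regression function. We replace this by the assumption that the function is a difference of two convex functions with a given Lipschitz bound. The design is a lattice of $n$ points in a fixed dimension $d$, and the errors are independent, with a common variance and a given bound on their fourth moments. A modified Domain Splitting estimator of the variance is asymptotically equivalent to the mean of the squared errors when $d\le 6$. When $d\ge7$ it converges at the rate $n^{-4(d+1)/\{d(d+3)\}}$, and no estimator does better for normal errors. Both of these statements hold up to logarithmic factors. Every quadratic estimator has worst case bias of order at least $n^{-3/d}$, and is therefore suboptimal for $d\ge7$.

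*Key words and phrases:* Difference of convex functions, lattice design, minimax rate, piecewise linear fit, ridge function, variance estimation.

## 1. Introduction

We study the estimation of $\sigma^2=\mathrm{Var}(\varepsilon_i)$ from observations

$$y_i=g(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

taken on a lattice in $[0,1]^d$. Müller and Zhao (1999), building on Breiman and Meisel (1976), cut each axis into $m$ pieces, fit a linear model on every subdomain, and pool the residual sums of squares. The bias of the resulting estimator $\hat\sigma_m^2$ is governed by the mean squared lack of fit $B(m,n)$. Their main result is for $d=1$ and twice continuously differentiable $g$. It states that $B(m,n)=O(m^{-4}+m/n)$, identifies the leading term, and is accompanied by formulas for the mean and variance of $\hat\sigma^2_m$.

Optimal rates for smooth $g$ have since been determined. With bounded second derivatives the rate is $n^{-1/2}$ for $d\le8$ and $n^{-4/d}$ for larger $d$ (Spokoiny (2002)). With Hölder exponent $s$ it is $n^{-1/2}+n^{-2s/d}$ (Wang, Brown, Cai and Levine (2008), Cai, Levine and Wang (2009)). These rates are attained by quadratic forms in the data, such as the difference schemes going back to Rice (1984). Padilla (2022) analyzed a difference scheme under a total variation bound and obtained its optimality on grids of dimension one and two. Random designs lead to different rates; see Shen, Gao, Witten and Han (2020), Aronow and Lopatto (2026), and Dobriban, Mukherjee, Robins and Wang (2026), all of whom work with Hölder classes.

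Two bounded derivatives rule out creases, which occur in hinge models and in maxima of smooth surfaces. A natural linear space containing such functions, as well as all twice continuously differentiable ones, consists of the differences of convex functions (Hartman (1959)). It was used for regression by Siahkamari, Gangrade, Kulis and Saligrama (2020). On the Hölder scale its members are only Lipschitz continuous, so the Hölder theory guarantees only $n^{-1/2}+n^{-2/d}$.

We determine the minimax exponent for differences of convex functions with bounded Lipschitz constants, on a lattice in every fixed dimension. It is $\min(1/2,\rho_d)$, where

$$\rho_d=\frac{4(d+1)}{d(d+3)}. \tag{1.1}$$

The upper bound needs four error moments and is attained by adding thin, data-selected patches to Domain Splitting. The lower bound holds for normal errors. For $d\ge7$ the two bounds differ by a factor of smaller order than $(\log n)^2$, and no quadratic estimator attains the exponent. To our knowledge, no sharp exponent was available for this class.

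The estimator is defined in Section 2. Section 3 contains the extension of the results of Müller and Zhao, and Section 4 the minimax results. Limitations are discussed in Section 5. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

## 2. Domain Splitting With Patches

Fix $d\ge1$ and positive numbers $L$ and $\mu_4$. We make the following assumptions.

**(M0)** The design consists of the $n=N^d$ points of $\{1/N,2/N,\dots,1\}^d$, where $N\ge3$.

**(M1)** The function $g$ belongs to $\mathcal G(L)$, the class of differences of two convex, $L$-Lipschitz functions on $[0,1]^d$.

**(M2)** The errors are independent, with $E\varepsilon_i=0$ and $E\varepsilon_i^4\le\mu_4$.

Condition (M2) permits heteroscedasticity. Where a common variance is needed, we add

**(M3)** $E\varepsilon_i^2=\sigma^2$ for all $i$.

Every twice continuously differentiable $g$ satisfies (M1) for some $L$, since it becomes convex when a large multiple of $|x|^2$ is added.

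We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $\|X\|_2=(EX^2)^{1/2}$ for a random variable $X$, and $[t]$ for the integer part of $t$. In matrix expressions a function stands for the vector of its values on the design. The letters $c,C$ denote positive constants that depend only on $d,L,\mu_4$.

For $1\le m\le N/3$, the *subdomains* are the $m^d$ cubes $D=\prod_{k}((j_k-1)/m,j_k/m]$. Let $A$ be the orthogonal projection of $\Re^n$ that maps $Y=(y_1,\dots,y_n)^T$ to its residuals from separate linear least squares fits on the subdomains. Its rank is $df=n-(d+1)m^d\ge n/3$. In this notation

$$\hat\sigma_m^2=|AY|^2/df,\qquad B(m,n)=|Ag|^2/n. \tag{2.1}$$

**Example.** Let $g(x)=|x^{(1)}-t|$, where $x^{(1)}$ is the first coordinate and $t$ is its mean over the design points of one subdomain. The crease crosses a fraction $1/m$ of the subdomains. On each of these the linear fit is constant by symmetry, and the mean squared residual is of order $m^{-2}$. Thus a single crease raises $B(m,n)$ to the order $m^{-3}$.

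We remove most of this bias by fitting the residuals near the creases. A *patch* is a pair $(\mathcal E,a)$. Here $\mathcal E$ is an ellipsoid, and $a$ is an affine function whose coefficients are multiples of $n^{-3}$ in $[-\lambda_0,\lambda_0]$.

A finite list of patches determines a vector in the range of $A$, as follows. Call a subdomain *covered* if each of its design points lies in an ellipsoid of the list. At a design point $x$ of a covered subdomain put $\pi(x)=a(x)$, where $(\mathcal E,a)$ is the first patch with $x\in\mathcal E$. Put $\pi=0$ on the other subdomains. The vector is $A\pi$.

Let $\mathcal C_K$ be the set of differences $f=A\pi_1-A\pi_2$ that arise from two lists with $K$ patches in total and satisfy $|f|_\infty\le\lambda_0/m$. The *patched Domain Splitting estimator* is

$$\tilde\sigma_m^2=\frac1{df}\min_{K\ge0}\ \min_{f\in\mathcal C_K}\left\{|AY-f|^2+\lambda_1K\log n\right\}. \tag{2.2}$$

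First $\lambda_0$, and then $\lambda_1$, is fixed at a sufficiently large value depending only on $d,L,\mu_4$. The term $K=0$ in (2.2) is $\hat\sigma_m^2$.

## 3. Asymptotic Behavior

For the estimator (2.2), the role of $B(m,n)$ is taken by

$$\tilde B(m,n)=\frac1n\min_{K\ge0}\ \min_{f\in\mathcal C_K}\left\{|Ag-f|^2+\lambda_1K\log n\right\}. \tag{3.1}$$

We first bound this quantity (Theorem 1), and then show that it controls the effect of $g$ on the estimator (Theorem 2).

**Theorem 1.** *Under* (M0) *and* (M1), *for every $1\le m\le N/3$,*

(a) $\tilde B(m,n)\le B(m,n)\le Cm^{-3}$;

(b) *moreover,*

$$\tilde B(m,n)\le C\left\{\frac1{m^4}+\frac1{m^2}\left(\frac{m\log n}{n}\right)^{2/(d+3)}\right\}. \tag{3.2}$$

The last term of (3.2) is the geometric mean of $m^{-4}$ and $m^d\log n/n$, with weights $(d+1)/(d+3)$ and $2/(d+3)$. For $d=1$ we therefore obtain $\tilde B(m,n)=O(m^{-4}+m\log n/n)$. Apart from the logarithm, this is the bound of Müller and Zhao, now without differentiability. By the Example, $B(m,n)$ itself does not obey such a bound. If $g$ does have bounded second derivatives, Taylor's formula gives $\tilde B\le B=O(m^{-4})$.

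Let $s_m^2=|A\varepsilon|^2/df$. This is the value that $\hat\sigma_m^2$ would take if $g$ were linear.

**Theorem 2.** *Assume* (M0)–(M2) *and $1\le m\le N/3$.*

(a) *With or without homoscedasticity,*

$$\|\tilde\sigma_m^2-s_m^2\|_2\le C\{\tilde B(m,n)+m^{-4}+n^{-1}\}. \tag{3.3}$$

(b) *If* (M3) *also holds, then*

$$\Big\|\tilde\sigma_m^2-\frac1n\sum_{i=1}^n\varepsilon_i^2\Big\|_2\le C\{\tilde B(m,n)+m^{-4}+m^{d/2}n^{-1}\}. \tag{3.4}$$

Since $df(\hat\sigma_m^2-s_m^2)=|Ag|^2+2\varepsilon^TAg$, the same two inequalities hold for $\hat\sigma^2_m$ with $B$ in place of $\tilde B$.

## 4. Minimax Variance Estimation

We now choose $m$. The exponent $\rho_d$ in (1.1) exceeds $1/2$ for $d\le6$ and is less than $1/2$ for $d\ge7$.

**Theorem 3.** *Assume* (M0)–(M3).

(a) *For $m=[N/3]$,*

$$\|\tilde\sigma_m^2-\sigma^2\|_2\le C\left\{n^{-1/2}+n^{-\rho_d}(\log n)^{2/(d+3)}\right\}. \tag{4.1}$$

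(b) *If $d\le6$ and $m=[N/\log n]$, then, as $n\to\infty$,*

$$\sup_{g\in\mathcal G(L)}\Big\|\tilde\sigma_m^2-\frac1n\sum_{i=1}^n\varepsilon_i^2\Big\|_2=o(n^{-1/2}).$$

*In particular, for i.i.d. errors with a fixed law, $\sqrt n(\tilde\sigma^2_m-\sigma^2)$ converges in distribution to $\mathcal N(0,\mathrm{Var}(\varepsilon_1^2))$.*

The term $n^{-1/2}$ in (4.1) is unavoidable even if $g$ is known. The next result shows that the second exponent cannot be improved either.

**Theorem 4.** *Assume* (M0), *$d\ge7$, and i.i.d. $\mathcal N(0,\sigma^2)$ errors. There is $c=c(d,L)>0$ such that, for all large $n$ and every estimator $T$,*

$$\sup_{g\in\mathcal G(L),\ 1\le\sigma^2\le2}P\left\{|T-\sigma^2|\ge c\,n^{-\rho_d}(\log n)^{-2(d+1)/(d+3)}\right\}\ge\frac13. \tag{4.2}$$

Hence root-$n$ estimation, uniformly over $\mathcal G(L)$, is possible exactly when $d\le6$. Our last result shows that one has to go beyond quadratic forms.

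**Theorem 5.** *Assume* (M0), *$d\ge1$, and i.i.d. $\mathcal N(0,\sigma^2)$ errors. There is $c=c(d,L)>0$ such that every polynomial $T$ in $Y$ of degree at most two, with nonrandom coefficients, satisfies*

$$\sup_{g\in\mathcal G(L),\ 1\le\sigma^2\le2}|ET-\sigma^2|\ge c\,n^{-3/d}.$$

This covers $\hat\sigma_m^2$, difference schemes, and residual sums of squares of linear smoothers, whenever their tuning parameters are nonrandom. By Theorem 1(a), $\hat\sigma^2_{[N/3]}$ attains $n^{-1/2}+n^{-3/d}$, which is thus the best rate for quadratic estimators.

For $d\le5$ the patches are not needed for the conclusion of Theorem 3(b). For $d=6$ no quadratic estimator satisfies that conclusion. For $d\ge7$ quadratic estimators lose a power of $n$. Table 1 compares the exponents.

Table 1. Best exponent $r$ in the root mean squared error $n^{-r}$, ignoring logarithms. The first row is the known result for smooth functions.

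| | $d\le6$ | $d=7$ | $d=8$ | $d=10$ |
|---|---|---|---|---|
| Bounded second derivatives | 1/2 | 1/2 | 1/2 | 2/5 |
| $\mathcal G(L)$, all estimators | 1/2 | 16/35 | 9/22 | 22/65 |
| $\mathcal G(L)$, quadratic estimators | 1/2 | 3/7 | 3/8 | 3/10 |

## 5. Discussion

The patches do not estimate $g$. They approximate only the residual vector $Ag$, and only where it is large. This is why the rate $n^{-\rho_d}$ can be faster than $n^{-4/(d+4)}$, the familiar mean squared error for estimating a function with two derivatives. Müller and Zhao (1999, Section 6) mention a referee's suggestion to use unequal subdomains. Our estimator is one version of that idea, in which the orientation of the pieces is chosen from the data as well as their size.

The upper bounds extend to designs $\Phi(x_i)$, where $\Phi$ is a twice continuously differentiable map of the closed cube into itself, provided that splitting and fitting are done in the coordinates $x_i$. This includes products of quantile grids whose design densities are continuously differentiable and bounded away from zero. Indeed, if $G$ is convex and $L$-Lipschitz, then $G\circ\Phi$ is a supremum of functions $p^T\Phi+\text{const}$ with $|p|\le L$. It becomes convex after a fixed multiple of $|x|^2$ is added, so $g\circ\Phi$ satisfies (M1) with a larger constant.

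Three limitations remain. The logarithmic factors in (4.1) and (4.2) do not agree. The tuning constants require upper bounds for $L$ and $\mu_4$. Finally, (2.2) is a combinatorial minimization, for which we do not provide a polynomial time algorithm.

## Appendix A. Auxiliary Results and Proofs

A convex $L$-Lipschitz function on the cube extends to $\Re^d$ with the same two properties. Adding $|x|^2/2$ to both components leaves $g$ unchanged, and $A$ annihilates constants. We may therefore write $Ag=AG_1-AG_2$, where each $G=G_j$ satisfies

$$G(0)=0,\qquad G-|\cdot|^2/2\ \text{ is convex and $L$-Lipschitz on }\Re^d. \tag{A.1}$$

For $x\in[0,1]^d$ choose a subgradient $p_x$ of $G$ at $x$, and put $l_x(y)=G(x)+p_x^T(y-x)$. Then

$$G(y)\ge l_x(y)+|y-x|^2/2\qquad\text{for all }y. \tag{A.2}$$

A subdomain $D$ contains $n_D\le Cn/m^d$ design points, and these form a product grid. The entries of its hat matrix are at most $(1+3d)/n_D$ in absolute value. Hence the block $A_D$ of $A$ satisfies

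$$|A_Dv|_\infty\le(2+3d)|v|_\infty. \tag{A.3}$$

**Lemma 1.** *Let $\omega_D=\inf_a\sup_D|G-a|$, the infimum being over affine functions. Then $\omega_D\le C/m$ and $\sum_D\omega_D\le Cm^{d-2}$.*

**Proof.** Let $x$ be the center of $D$. The function $G-l_x$ is convex and nonnegative, and $D$ lies in the cube with vertices $x+v/m$, $v\in\{-1,1\}^d$. Therefore

$$\omega_D\le\sum_v(G-l_x)(x+v/m)=\frac12\sum_v\{G(x+v/m)-2G(x)+G(x-v/m)\}.$$

The first claim follows because $G$ is $C$-Lipschitz on $[-1,2]^d$. For fixed $v$, the centers form at most $dm^{d-1}$ chains with step $v/m$. Along each chain the second differences telescope to a sum of at most $C/m$. This gives the second claim. ∎

Fix $\delta\in[m^{-2},m^{-1}]$. Call a design point $x$ *rough* if $G(y)-l_x(y)>\delta$ for some $y$ in the subdomain of $x$. The next lemma covers the rough points by few ellipsoids, which are counted by volume in the space of slopes. The argument draws on economic cap coverings (Bárány and Larman (1988)) and on the use of polar volumes to count caps (Arya, Arya, da Fonseca and Mount (2022)).

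**Lemma 2.** *There are rough points $z_1,\dots,z_K$, with*

$$K\le Cm^{-1}\delta^{-(d+1)/2},$$

*and ellipsoids $\mathcal E_1,\dots,\mathcal E_K$ that cover all rough points and have the following properties. On $\mathcal E_j$ we have $0\le G-l_{z_j}\le\delta$. Each $\mathcal E_j$ lies in a ball of radius $\sqrt\delta$ and in a slab of width $2\sqrt d/m$.*

**Proof.** Consider the $\delta$-subdifferential

$$P_x=\{p:\ G(y)\ge G(x)+p^T(y-x)-\delta\ \text{ for all }y\in\Re^d\}.$$

It is closed and convex. Taking $y=x+p/|p|$ shows that it lies in a fixed ball of radius $C$. By (A.2), it contains the ball of radius $\sqrt{2\delta}$ about $p_x$. We claim that

$$(G-l_x)(x+u)>\delta\quad\Longrightarrow\quad(p-p_x)^Tu=\delta\ \text{ for some }p\in P_x. \tag{A.4}$$

To see this, note that $\delta(t-1)\le(G-l_x)(x+tu)$ for all real $t$. This holds by nonnegativity for $t\le1$ and by convexity for $t\ge1$. The Hahn–Banach theorem extends this minorant from the line to an affine minorant $y\mapsto e^T(y-x)-\delta$ of $G-l_x$ on $\Re^d$, with $e^Tu=\delta$. Take $p=p_x+e$.

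By John's theorem there are a point $q_x$ and an ellipsoid $F_x$ centered at zero such that $q_x+F_x\subset P_x\subset q_x+dF_x$. Define

$$\|u\|_x=\max_{e\in F_x}e^Tu,\qquad \mathcal E(x)=\{y:\|y-x\|_x\le\delta/(3d)\}.$$

For $y\in\mathcal E(x)$ and $p\in P_x$ we have

$$|(p-p_x)^T(y-x)|\le2d\|y-x\|_x<\delta. \tag{A.5}$$

By (A.4), it follows that $G-l_x\le\delta$ on $\mathcal E(x)$. Applying (A.5) to the ball contained in $P_x$ gives $|y-x|\le\sqrt\delta$.

If $x$ is rough, (A.4) provides $p\in P_x$ with $|p-p_x|\ge\delta m/\sqrt d$. Then (A.5) places $\mathcal E(x)$ in a slab of the stated width. Moreover, $P_x$ contains a cone of height $|p-p_x|$ over a $(d-1)$-dimensional ball of radius $\sqrt{2\delta}$. Thus

$$\mathrm{vol}(F_x)\ge d^{-d}\,\mathrm{vol}(P_x)\ge c\,m\,\delta^{(d+1)/2}. \tag{A.6}$$

Choose rough points $z_1,z_2,\dots$ successively, each outside the ellipsoids $\mathcal E_i=\mathcal E(z_i)$ of its predecessors, until all rough points are covered. It remains to bound their number $K$.

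Suppose that a point $p$ belongs to $q_{z_i}+\frac12F_{z_i}$ for all $i$ in an index set $I$. For $i,j\in I$ we have $p+\frac12F_{z_i}\subset P_{z_i}$ and $p\in P_{z_j}$. Consequently

$$G(z_j)\ge G(z_i)+p^T(z_j-z_i)+\tfrac12\|z_j-z_i\|_{z_i}-\delta,$$
$$G(z_i)\ge G(z_j)+p^T(z_i-z_j)-\delta.$$

Adding these gives $\|z_j-z_i\|_{z_i}\le4\delta$.

Let $V$ be the convex hull of $\{z_j-z_k:j,k\in I\}$. It is the unit ball of a norm $\|\cdot\|_V$ on its linear span. By the triangle inequality, $\|u\|_{z_i}\le8\delta\|u\|_V$ on that span, for every $i\in I$. For $i<j$ in $I$, the selection rule now yields

$$1/(24d)<\|z_j-z_i\|_V\le1.$$

Comparing volumes in the span shows that $I$ has at most $(1+48d)^d$ elements.

The sets $q_{z_j}+\frac12F_{z_j}$ therefore have bounded overlap, and they lie in a fixed ball. The sum of their volumes is at most $C$, and (A.6) gives the bound on $K$. ∎

**Proof of Theorem 1.** Taking $K=0$ in (3.1) gives $\tilde B\le B$. By Lemma 1,

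$$|AG|^2\le\sum_Dn_D\omega_D^2\le Cnm^{-3},$$

which proves (a).

For (b), set $\delta=\max\{m^{-2},(m\log n/n)^{2/(d+3)}\}$. We must show that $\tilde B\le C\delta/m^2$. If $\delta>1/m$ this follows from (a), so assume $\delta\le1/m$.

Apply Lemma 2. The coefficients of $l_{z_j}$ are bounded by $C$. Rounding them to multiples of $n^{-3}$ changes $l_{z_j}$ on the cube by at most $(d+1)n^{-3}\le\delta$. For large $\lambda_0$ we thus obtain a list of patches whose function $\pi$ satisfies $|G-\pi|\le2\delta$ at the design points of all covered subdomains.

A covered subdomain lies in the $\sqrt d/m$-neighborhood of some $\mathcal E_j$. Since $\sqrt\delta\ge1/m$, this neighborhood has volume at most $Cm^{-1}\delta^{(d-1)/2}$. The number of covered subdomains is therefore at most

$$CKm^{d-1}\delta^{(d-1)/2}\le Cm^{d-2}/\delta.$$

Every other subdomain contains a design point that is not rough, and so has $\omega_D\le\delta$. Using Lemma 1 again,

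$$|AG-A\pi|^2\le\frac{Cn}{m^d}\Big\{\frac{m^{d-2}}{\delta}\,\delta^2+\delta\sum_D\omega_D\Big\}\le\frac{Cn\delta}{m^2}.$$

By (A.3), Lemma 1 and $\delta\le1/m$, we also have $|A\pi|_\infty\le C/m$.

Carry out this construction for $G_1$ and for $G_2$. For large $\lambda_0$ the difference $f=A\pi_1-A\pi_2$ is admissible in (3.1), and $|Ag-f|^2\le Cn\delta/m^2$. Since $\delta^{(d+3)/2}\ge m\log n/n$, its penalty is at most

$$Cm^{-1}\delta^{-(d+1)/2}\log n\le Cn\delta/m^2.\qquad∎$$

**Proof of Theorem 2.** We use the weighted union bound of penalized model selection (Barron, Birgé and Massart (1999)), after truncating the errors.

Ellipsoids form a Vapnik–Chervonenkis class, so they cut out at most $n^C$ subsets of the design. There are at most $(2\lambda_0n^3+1)^{d+1}$ admissible affine functions. Hence $\mathcal C_K$ has at most $n^{C_0K}$ elements, where $C_0$ depends only on $d$ and $\lambda_0$.

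Put $r_f=Ag-f$. This vector lies in the range of $A$. By (A.3), Lemma 1 and the definition of $\mathcal C_K$, we have $|r_f|_\infty\le C_1/m$, with $C_1$ independent of $\lambda_1$. Expanding the square in (2.2) gives

$$Z:=df\,(\tilde\sigma_m^2-s_m^2)=\min_{K,f}\{|r_f|^2+2\varepsilon^Tr_f+\lambda_1K\log n\}.$$

Inserting the minimizer of (3.1) bounds the positive part:

$$\|Z_+\|_2\le n\tilde B+C(n\tilde B)^{1/2}\le C(1+n\tilde B). \tag{A.7}$$

For the negative part, let $\varepsilon_i'$ be $\varepsilon_i1\{|\varepsilon_i|\le m\}$ minus its mean, and let $\varepsilon_i''=\varepsilon_i-\varepsilon_i'$. Then

$$-Z\le Z'+\frac{2C_1}m\sum_i|\varepsilon_i''|,\qquad Z'=\sup_{K,f}\{-2\varepsilon'^Tr_f-|r_f|^2-\lambda_1K\log n\}.$$

Set $t=\frac14\min(C_1^{-1},\mu_4^{-1/2})$, so that $|2t\varepsilon_i'r_{f,i}|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ yields

$$E\exp(-2t\varepsilon'^Tr_f)\le\exp(4t^2\mu_4^{1/2}|r_f|^2)\le\exp(t|r_f|^2).$$

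If $t\lambda_1\ge C_0+1$, it follows that $Ee^{tZ'}\le\sum_{K\ge0}n^{-K}\le2$. Hence $\|Z'_+\|_2\le C$.

Next, $E|\varepsilon_i''|\le2\mu_4m^{-3}$ and $E\varepsilon_i''^2\le\mu_4m^{-2}$. By independence,

$$\|Z_-\|_2\le C(1+nm^{-4}+n^{1/2}m^{-2})\le C(1+nm^{-4}).$$

Together with (A.7) and $df\ge n/3$, this proves (a).

For (b), write $s_m^2-n^{-1}|\varepsilon|^2=\varepsilon^TM\varepsilon$, where $M=A/df-I/n$. We have $\mathrm{tr}\,M=0$ and $\mathrm{tr}\,M^2=1/df-1/n\le Cm^d/n^2$. Under (M3) the quadratic form has mean zero and variance at most $2\mu_4\,\mathrm{tr}\,M^2$. Now (b) follows from (a). ∎

**Proof of Theorem 3.** Observe that $N^{-2}(N/n)^{2/(d+3)}=n^{-\rho_d}$ and $N^{-4}\le n^{-\rho_d}$. Part (a) follows from (3.2), (3.4) and $\|n^{-1}|\varepsilon|^2-\sigma^2\|_2\le(\mu_4/n)^{1/2}$.

For $m=[N/\log n]$ and large $n$, the right side of (3.4) is at most

$$C\{n^{-\rho_d}(\log n)^4+n^{-1/2}(\log n)^{-d/2}\}.$$

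This is $o(n^{-1/2})$ when $d\le6$. The central limit theorem completes the proof of (b). ∎

## Appendix B. The Lower Bounds

We rescale the design to $\Gamma=\{1,\dots,N\}^d\subset\Omega=[0,N]^d$. In this appendix $x=(x_1,x')$ denotes a point with first coordinate $x_1$ and remaining coordinates $x'\in\Re^{d-1}$. A function $\gamma$ on $\Omega$ yields a member $\gamma(N\cdot)$ of $\mathcal G(L)$ if it is a difference of two convex $(L/N)$-Lipschitz functions. The symbol $\succeq$ refers to the positive semidefinite order.

The plan is to imitate white noise by small ridges placed along a randomly bent surface. A single convex crease along the surface compensates for the curvature across all these ridges. The crease is put into both convex components, so it does not appear in the data.

We begin with a lattice form of the Parseval relation for ridge functions (compare Candès (1999)).

**Lemma 3.** *There are smooth real functions $h_\beta$, $\beta\in\Re^{d-1}$, which vanish identically unless $|\beta|_\infty<1$ and have the following properties. For every $r$, uniformly in $\beta$,*

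$$|h_\beta(t)|+|h_\beta'(t)|+|h_\beta''(t)|\le C_r(1+|t|)^{-r}. \tag{B.1}$$

*For all $x,y\in\mathbb Z^d$,*

$$\iint h_\beta(x_1-\alpha-\beta^Tx')\,h_\beta(y_1-\alpha-\beta^Ty')\,d\alpha\,d\beta=1\{x=y\}. \tag{B.2}$$

*If $d=1$, the variable $\beta$ is absent.*

**Proof.** Take a real $\xi\in C_c^\infty(-1,1)$ with $\sum_{k\in\mathbb Z}\xi(t+k)^2=1$. Put $X(\omega)=\xi(\omega_1-2)\prod_{j\ge2}\xi(\omega_j)$ and

$$h_\beta(t)=\sqrt2\int_1^3s^{(d-1)/2}X(s,-s\beta)\cos(2\pi st)\,ds.$$

The restriction on $\beta$ is immediate, and integration by parts gives (B.1). Apply Plancherel's identity in $\alpha$ and substitute $\omega=(s,-s\beta)$, whose Jacobian is $s^{d-1}$. The left side of (B.2) becomes

$$\int_{\Re^d}X(\omega)^2\cos\{2\pi\omega^T(x-y)\}\,d\omega=\int_{[0,1]^d}\cos\{2\pi\omega^T(x-y)\}\,d\omega=1\{x=y\}.\qquad∎$$

We next construct the random surface, for $d\ge2$. Let $J\ge1$ be an integer, and set

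$$w=2^J,\qquad\ell=w^2,\qquad b=c_0w^{-(d-1)/2}.$$

The constant $c_0=c_0(d)\le1$ will be fixed in Lemma 5. The ridges will have thickness one, length $w$ and height $b$, and the surface will have curvature $O(1/\ell)$. This is the parabolic scaling of curvelets (Candès and Donoho (2004)). No constant below depends on $J$.

Fix $z=(z_1,z')\in\Re^d$. Put $w_0=w$ and $w_i=2(1+i^{-2})w_{i-1}$, so that $2^iw\le w_i\le C2^iw$. We form a tree of cubes in $\Re^{d-1}$. The root has level $J$, side $w_J$ and center $z'$. A cube of level $i\ge1$ has side $w_i$. Its *core* is the concentric cube of side $2w_{i-1}$, and the core is divided into $2^{d-1}$ children of level $i-1$. The $w^{d-1}$ cubes of level zero are the *leaves*. Denote the center of a cube $v$ by $c_v$.

For $v$ of level $i\ge1$, choose a smooth function $\chi_v$ that is supported in the interior of $v$, equals one on the core, and has derivatives of order $k\le2$ bounded by $C(i^2/w_i)^k$. For a leaf $u$, put $\chi_u(x')=\chi((x'-c_u)/w)$. Here $\chi$ is a fixed nonzero smooth function with values in $[0,1]$ and compact support in $(-\frac12,\frac12)^{d-1}$.

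Take the following independent random variables:

- a vector $\beta_0$, uniform on $[-3,3]^{d-1}$;
- for each cube $v$ of positive level, a pair $(U_v,V_v)$, uniform on $[-1,1]\times[-1,1]^{d-1}$;
- for each leaf $u$, a symmetric random sign $\zeta_u$.

Let $\kappa_i=i^{-6}2^i/w$, and note that $\sum_{i=1}^J\kappa_i\le2$. For $v$ of level $i\ge1$ define the random affine function

$$\eta_v(x')=\kappa_i\{w_iU_v+V_v^T(x'-c_v)\}.$$

The surface is the graph of

$$\psi(x')=z_1+\beta_0^T(x'-z')+\sum_{v\text{ not a leaf}}\chi_v(x')\eta_v(x').$$

On each leaf $u$ the function $\psi$ is affine. Denote its slope there by $\beta_u$, and set

$$\theta_z(x)=b\sum_{\text{leaves }u}\zeta_u\,\chi_u(x')\,h_{\beta_u}(x_1-\psi(x')). \tag{B.3}$$

**Lemma 4.** *Let $W_z(x)=(1+|x-z|/\ell)^{-d-1}$.*

(a) *For every realization of $\theta_z$ there is a smooth function $S_z$ such that*

$$|\nabla S_z|+|\nabla\theta_z|\le CbW_z,$$

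*and the Hessians of both $S_z$ and $S_z+\theta_z$ are $\succeq-Cb\ell^{-1}W_zI$.*

(b) *Regarding $\theta_z$ as a vector indexed by $\Gamma$, we have*

$$\ell^{-d}\int_{\Re^d}E(\theta_z\theta_z^T)\,dz=\Delta I,\qquad\Delta=c_1b^2/\ell,$$

*where $c_1=c_1(d)>0$. If $\ell=o(N)$, the contribution to the left side from $z\notin\Omega^+=[-N,2N]^d$ has trace $O(N^{-2})$.*

**Proof.** (a) Cubes of the same level have disjoint interiors. The contributions of level $i$ to $\psi$, to its gradient and to its Hessian are therefore bounded by $C\kappa_iw_i$, $C\kappa_ii^2$ and $C\kappa_ii^4/w_i\le Ci^{-2}/\ell$, respectively. Summing over $i$ gives

$$|\psi(z')-z_1|\le C\ell,\qquad|\nabla\psi|\le C,\qquad|\nabla^2\psi|\le C/\ell.$$

Put $t=t(x)=x_1-\psi(x')$ and $e=\nabla t$. The root has side $O(\ell)$. Hence there is a constant $R\ge1$ such that $|t(x)|\ge|x-z|/2$ whenever $x'$ lies in the root and $|x-z|\ge R\ell$. By (B.1),

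$$|\theta_z|+|\nabla\theta_z|+|\nabla^2\theta_z|\le Cb|x-z|^{-d-1}\qquad\text{if }|x-z|\ge R\ell. \tag{B.4}$$

For $x'$ in a leaf $u$, and with $h=h_{\beta_u}$, the Hessian of $\theta_z$ is $b\zeta_u$ times

$$\chi_uh''(t)ee^T+h'(t)(e\nabla\chi_u^T+\nabla\chi_ue^T)+h(t)\nabla^2\chi_u+\chi_uh'(t)\nabla^2t.$$

We have $ee^T+\nabla\chi_u\nabla\chi_u^T\succeq\pm(e\nabla\chi_u^T+\nabla\chi_ue^T)$ and $|\nabla\chi_u|^2+|\nabla^2\chi_u|\le C/\ell$. Let $\Psi(t)=(1+t^2)^{1/2}$, so that $\Psi''(t)=(1+t^2)^{-3/2}$. By (B.1), for a suitable constant $C_2$,

$$\nabla^2\theta_z\succeq-C_2b\,\Psi''(t)\,(ee^T+\ell^{-1}I). \tag{B.5}$$

Let $\phi$ be a fixed smooth function with values in $[0,1]$, equal to one on the ball of radius $R$ and to zero outside the ball of radius $2R$. Put

$$S_z(x)=C_2b\,\phi((x-z)/\ell)\,\Psi(t(x)).$$

On its support $\Psi(t)\le C\ell$, $|\Psi'|\le1$ and $W_z\ge c$. The product rule gives $|\nabla S_z|\le CbW_z$ and

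$$\nabla^2S_z\succeq C_2b\,\phi((x-z)/\ell)\,\Psi''(t)ee^T-Cb\ell^{-1}W_zI.$$

For $|x-z|\le R\ell$, combine this with (B.5) and $|\nabla\theta_z|\le Cb$. For $|x-z|>R\ell$, combine it with (B.4). This proves (a).

(b) Cross terms between different leaves have mean zero. Fix one leaf $u$, and fix $z'$ and all the $(U_v,V_v)$. Write $\psi(x')=\alpha+\beta_u^Tx'$ on $u$. The map $(z_1,\beta_0)\mapsto(\alpha,\beta_u)$ has Jacobian one. Its image contains $\Re\times[-1,1]^{d-1}$, because $\sum_i\kappa_i\le2$.

By (B.2), integration over $z_1$ and averaging over $\beta_0$ turn the contribution of $u$ to the $(x,y)$ entry into

$$6^{1-d}b^2\chi_u(x')^2\,1\{x=y\}.$$

Integration over $z'$ replaces $\chi_u(x')^2$ by $w^{d-1}\int\chi^2$. There are $w^{d-1}$ leaves, and $w^{2(d-1)}=\ell^{d-1}$. This gives the identity, with $c_1=6^{1-d}\int\chi^2$.

If $z\notin\Omega^+$ and $x\in\Gamma$, then $|x-z|\ge N$. Once $N\ge R\ell$, (B.4) bounds the trace in question by $Cn\int_{|y|\ge N}|y|^{-2d-2}dy\le CN^{-2}$. ∎

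The vector $\theta_z$ can be long, but two independent copies have a small inner product. We prove this by a second moment recursion on the tree. Related overlap calculations for hidden paths appear in Arias-Castro, Candès, Helgason and Zeitouni (2008).

**Lemma 5.** *If $c_0=c_0(d)$ is small enough, then for all $z$, $J$ and $N$, two independent copies of* (B.3) *satisfy $E\exp(\theta_z^T\bar\theta_z)\le2$.*

**Proof.** For an affine function $a$ on $\Re^{d-1}$, define vectors indexed by $\Gamma$ recursively. For a leaf $u$, and for a cube $v$ of positive level, put

$$\theta_u^a(x)=b\zeta_u\chi_u(x')h_{\nabla a}(x_1-a(x')),\qquad\theta_v^a=\sum_{\text{children }k\text{ of }v}\theta_k^{a+\eta_v}.$$

Then $\theta_z$ is the vector attached to the root, with $a(x')=z_1+\beta_0^T(x'-z')$. Let bars denote an independent copy of all the random variables. For nonrandom affine functions $a$ and $a^*$, set

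$$H_v(a,a^*)=E\exp\{(\theta_v^a)^T\bar\theta_v^{a^*}\}-1,\qquad Q_v(a,a^*)=E\{(\theta_v^a)^T\bar\theta_v^{a^*}\}^2.$$

These inner products are symmetrically distributed, so $H_v\ge0$. The vectors of different children have disjoint supports, and they are independent given $\eta_v$ and $\bar\eta_v$. Therefore

$$1+H_v(a,a^*)=E\prod_k\{1+H_k(a+\eta_v,a^*+\bar\eta_v)\},\qquad Q_v(a,a^*)=E\sum_kQ_k(a+\eta_v,a^*+\bar\eta_v). \tag{B.6}$$

Let $\Lambda_i$ be the supremum of $Q_v(a,a^*)$ over all $a,a^*$ and all $v$ of level $i$. By (B.1), every leaf vector satisfies $|\theta_u^a|^2\le Cb^2w^{d-1}=Cc_0^2$. Thus $\Lambda_0\le Cc_0^4$.

Now let $v$ have level $i\ge1$. For a leaf $u\subset v$, let $\Sigma_u$ and $\Sigma_u^*$ be the second moment matrices of its contributions to $\theta_v^a$ and $\theta_v^{a^*}$. Then

$$Q_v(a,a^*)=\sum_{u\subset v}\mathrm{tr}(\Sigma_u\Sigma_u^*).$$

The affine function used at $u$ is the sum of $\eta_v$ and an independent term. Its intercept and slope therefore have a joint density bounded by $(\kappa_i^dw_i)^{-1}$. Bounding the density by this constant and using (B.2), we obtain

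$$b^2(\kappa_i^dw_i)^{-1}I\succeq\Sigma_u.$$

Also $\mathrm{tr}\,\Sigma_u^*\le Cc_0^2$, the cube $v$ contains $2^{i(d-1)}$ leaves, and $\kappa_i^dw_i\ge i^{-6d}2^{i(d+1)}w^{1-d}$. It follows that

$$\Lambda_i\le Cc_0^4\,i^{6d}4^{-i}.$$

Choose $c_0$ so that $2^d\sum_{i\ge0}\Lambda_i\le\log2$, and put $\tau_i=\exp(2^d\sum_{j<i}\Lambda_j)\le2$. We show by induction that $H_v\le\tau_iQ_v$ at level $i$. At a leaf this is the inequality $\cosh x-1\le x^2$ for $|x|\le1$.

At level $i\ge1$, let $s$ be the sum of the terms $H_k$ in (B.6). The induction hypothesis gives $s\le2^d\Lambda_{i-1}$ and $Es\le\tau_{i-1}Q_v$. Hence

$$H_v\le E(e^s-1)\le E(se^s)\le e^{2^d\Lambda_{i-1}}\tau_{i-1}Q_v=\tau_iQ_v.$$

At the root we obtain $H_v\le2\Lambda_J\le1$. Averaging over $\beta_0$ and $\bar\beta_0$ completes the proof. ∎

**Proof of Theorem 4.** We use moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Wang et al. (2008). Here it is applied to the amplitudes of a Poisson collection of the functions (B.3).

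*Step 1: Amplitudes.* Let $q=\lceil2\log n\rceil$. For odd polynomials $p$ of degree less than $2q$, Bernstein's inequality gives $|p'(0)|\le4q\max_{[0,1/2]}|p|$. By finite dimensional duality, the functional $p\mapsto p'(0)$ on this space is a finite linear combination of evaluations at points of $[0,1/2]$, with absolute coefficients summing to at most $4q$. The evaluation at zero vanishes and can be dropped. Dividing each coefficient by its evaluation point gives a finitely supported signed measure $\nu=\nu_+-\nu_-$ on $(0,\frac12]$ such that

$$\int s^2d\nu=1,\qquad\int s^{2j}d\nu=0\quad(2\le j\le q),\qquad\int s\,d|\nu|\le4q. \tag{B.7}$$

*Step 2: Two priors.* For each choice of sign, let $(s_k,z_k)$ be the points of a Poisson process on $(0,\frac12]\times\Omega^+$ with finite intensity $\nu_\pm(ds)\,\ell^{-d}dz$. In this step the $z_k$ are points of $\Re^d$. Attach an independent realization of (B.3) to each point, and put $\gamma_\pm=\sum_ks_k\theta_{z_k}$.

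Let $\Xi(x)=\sum_ks_kW_{z_k}(x)$. The exponential formula for Poisson processes and (B.7) give

$$Ee^{\Xi(x)}\le\exp\Big\{2\int s\,d|\nu|\ \ell^{-d}\!\int W_z(x)\,dz\Big\}\le e^{Cq}.$$

Moving $x\in\Omega$ to a nearest point of $\Gamma$ changes $W_z(x)$ by a bounded factor. A union bound over $\Gamma$ therefore shows that, for a suitable constant $C_3$, we have $\sup_\Omega\Xi\le C_3q$ with probability at least $1-1/n$.

On this event, Lemma 4(a) shows that for a large enough constant $C_4$ the two functions

$$G_2=\sum_ks_kS_{z_k}+C_4bq\ell^{-1}|x|^2,\qquad G_1=G_2+\gamma_\pm$$

are convex on $\Omega$. Their Lipschitz constants there are at most $Cbq(1+N/\ell)$.

Let $w$ be the smallest power of two with $w^{(d+3)/2}\ge C_5N^2q$. Then $\ell$ is of order $(N^2q)^{4/(d+3)}$, which is $o(N)$ because $d\ge7$. Since $b/\ell=c_0w^{-(d+3)/2}$, a large choice of $C_5=C_5(d,L)$ makes both Lipschitz constants at most $L/N$. Thus, for large $n$, each prior gives probability at least $1-1/n$ to $\mathcal G(L)$. Furthermore,

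$$\Delta=c_1c_0^2w^{-(d+1)}\asymp n^{-\rho_d}(\log n)^{-2(d+1)/(d+3)}. \tag{B.8}$$

*Step 3: Comparison of the mixtures.* Let $M_\pm$ be the intensity measures on $\Re^n$ of the vectors $s_k\theta_{z_k}$. For $0\le\tau\le1$, let $\Pi_\tau$ be the compound Poisson law with Lévy measure $\tau M_++(1-\tau)M_-$. Write $\varphi_v$ for the $\mathcal N(0,vI)$ density on $\Re^n$, and set

$$p_\tau=\Pi_\tau*\varphi_v,\qquad v=1+(1-\tau)\Delta.$$

Then $p_1$ is the density of the data with prior $\gamma_+$ and $\sigma^2=1$. Likewise, $p_0$ is the density with prior $\gamma_-$ and $\sigma^2=1+\Delta$.

The law $\Pi_\tau$ is the convolution exponential of a finite signed measure that is affine in $\tau$. Differentiating in $L^1$ and using the heat equation, we find $\partial_\tau p_\tau=\Pi_\tau*r_v$, where

$$r_v=\ell^{-d}\int_{\Omega^+}\!\int E\{\varphi_v(\cdot-s\theta_z)-\varphi_v\}\,\nu(ds)\,dz-\frac\Delta2\,\mathrm{tr}\,\nabla^2\varphi_v.$$

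Consequently $\int|p_1-p_0|\le\sup_{v\ge1}\int|r_v|$.

To bound $r_v$ we use the Hermite expansion

$$\frac{\varphi_v(\cdot-s\theta)}{\varphi_v}=\sum_{j\ge0}s^jT_j^\theta,\qquad T_j^\theta=\frac{(-\theta^T\nabla)^j\varphi_v}{j!\,\varphi_v},$$

which converges in $L^2(\varphi_v)$ and satisfies

$$\int T_j^\theta\,T_k^{\bar\theta}\,\varphi_v=1\{j=k\}\frac{(\theta^T\bar\theta)^j}{v^jj!}.$$

The vector $\theta_z$ is bounded and symmetrically distributed. We may therefore take expectations term by term, and the odd terms vanish. By Lemma 5 and symmetry,

$$\sum_{j\ge0}\int(ET_{2j}^{\theta_z})^2\varphi_v\le E\cosh(\theta_z^T\bar\theta_z)\le2.$$

The term of degree zero cancels in $r_v$. By (B.7), integration against $\nu$ removes the degrees $4,6,\dots,2q$. For $j>q$ we have $|\int s^{2j}d\nu|\le4q\,4^{-q}$. By orthogonality and the Cauchy–Schwarz inequality, all degrees above $2q$ together contribute at most

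$$(3N/\ell)^d\cdot4\sqrt2\,q\,4^{-q}=o(1)$$

to $\int|r_v|$.

By Lemma 4(b), the term of degree two is $\frac12\mathrm{tr}\{(\Delta I-\Sigma_0)\nabla^2\varphi_v\}$, where $\Sigma_0\succeq0$ has trace $O(N^{-2})$. The part containing $\Delta I$ cancels the last term of $r_v$. A second derivative of $\varphi_v$ in a unit direction has $L^1$ norm at most 2, so the remainder has $L^1$ norm at most $\mathrm{tr}\,\Sigma_0$. We conclude that $\int|p_1-p_0|\to0$.

*Step 4: Conclusion.* For any estimator $T$,

$$\int_{\{T>1+\Delta/2\}}p_1+\int_{\{T\le1+\Delta/2\}}p_0\ge1-\int|p_1-p_0|=1-o(1).$$

In each integral the estimation error is at least $\Delta/2$. Both priors put mass $1-o(1)$ on $\mathcal G(L)$, and $1+\Delta\le2$ for large $n$. Hence the supremum of $P(|T-\sigma^2|\ge\Delta/2)$ over the model is at least $\frac12-o(1)$, uniformly in $T$. The theorem follows from (B.8). ∎

**Proof of Theorem 5.** Write $T=Y^TQY+l^TY+t_0$, and let $\eta$ be its maximal absolute bias. We may assume that $\eta\le1/4$. We have

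$$ET=\sigma^2\mathrm{tr}\,Q+g^TQg+l^Tg+t_0.$$

Comparing $\sigma^2=1$ with $\sigma^2=2$ at $g=0$ gives $\mathrm{tr}\,Q\ge1-2\eta\ge1/2$. Comparing $g$, $-g$ and $0$ gives $|g^TQg|\le2\eta$ for all $g\in\mathcal G(L)$.

For $|\beta|_\infty<1$ and $x\in[0,1]^d$, put $g_{\alpha\beta}(x)=h_\beta(N(x_1-\beta^Tx')-\alpha)$. The argument of $h_\beta$ lies in the interval $I_\alpha=[-\alpha-dN,-\alpha+dN]$. Integrating the positive and negative parts of $h_\beta''$ twice shows that, on $I_\alpha$, the function $h_\beta$ is a difference of two convex functions with slopes bounded by

$$\sup_{I_\alpha}|h_\beta'|+\int_{I_\alpha}|h_\beta''|\le C(1+|\alpha|/N)^{-1}.$$

The last inequality follows from (B.1). Thus $cN^{-1}(1+|\alpha|/N)\,g_{\alpha\beta}\in\mathcal G(L)$. By (B.2),

$$\frac12\le\mathrm{tr}\,Q=\iint g_{\alpha\beta}^TQg_{\alpha\beta}\,d\alpha\,d\beta\le C\eta N^2\int(1+|\alpha|/N)^{-2}d\alpha\le C\eta N^3.$$

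Hence $\eta\ge cN^{-3}=cn^{-3/d}$. ∎
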